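# Structural Controllability of Diffusive Networks with Matrix-Weighted Edges and Arbitrary Identical Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies diffusive networks of identical multi-input-multi-output linear subsystems, which need not be observable. Edges may be undirected or directed, and each carries a free matrix weight. We prove that such a network is structurally controllable if and only if the subsystem is controllable and every nonempty set of followers has sufficiently many outside in-neighbors. The required number is explicit and depends on three ranks at each subsystem eigenvalue. For controllable subsystems and globally input-reachable topologies, we also determine the generic Jordan form of the uncontrollable part, and hence the generic dimension of the controllable subspace. The results remain valid for symmetric positive definite weights, when the weights are square, and for $p\times r$ Hankel weights. The latter have $p+r-1$ parameters per edge, and no linear weight space of smaller dimension satisfies the criterion for all subsystems.

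## I. Introduction

In a diffusive network, each subsystem reacts to the differences between its own output and those of its neighbors. The coupling weights are seldom known exactly, so it is natural to ask whether the network is controllable for almost all of them. This property is called structural controllability.

For single integrators, connectivity decides the question [4], [5]. For high-order subsystems with given scalar weights, algebraic criteria are available [6], and modes that the coupling cannot move are known to restrict controllability severely [7]. For matrix-weighted networks, controllability has been studied with given weights [8], in the strong structural sense [9], and under channel failures [10], largely through bounds on the controllable subspace. The network-respecting controllability of [11] is necessary for ordinary controllability, but not sufficient.

The closest work is that of Zhang, Xia, Gao and Zhang [1]. Their main theorem concerns single-input subsystems, at least one of which receives no external input. It says that structural controllability is equivalent to controllability and observability of the subsystem together with global input-reachability. For multi-input subsystems, they prove that reachability is the right condition when the subsystem has no fixed mode, that is, when it is controllable and observable. They point out that this hypothesis need not be necessary, and leave the other case undecided. Zhang, Xia and Zhai [2] treat directed networks with scalar or diagonal weights. Their multi-input results likewise either exclude fixed modes or lead to generic rank tests on the whole network.

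We settle the case left open in [1]. There are three contributions.

1. Theorem 1 is a necessary and sufficient condition for arbitrary identical subsystems with free matrix weights, on undirected, directed or mixed graphs. Reachability is replaced by a vertex-expansion inequality. Theorems 1–3 of [1] are special cases.
2. Theorem 2 gives the generic number and sizes of the uncontrollable Jordan blocks, for controllable subsystems on globally input-reachable graphs.
3. Theorem 3 extends both results to constrained weights, including positive definite ones. It also finds the least dimension of a weight space for which Theorem 1 holds.

General methods for parameterized systems [3], [12], [13] can already test a given instance by matroid computations on matrices of the size of the whole network. What is new here is an explicit answer in which the subsystem and the graph enter separately. The proofs start from a rank-one parameterization, as in [1], [12], and use Murota's intersection theorem [13], [14]. The main new step, Proposition 2, moves the resulting dual variables from the edges to the vertices. Scalar and diagonal weights on several channels are not covered.

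Section II sets up the problem. Section III states the main results, and Section IV proves them. Section V treats constrained weights, and Section VI concludes.

*Notations:* $\sigma(A)$ is the spectrum of $A$, $\otimes$ is the Kronecker product, and $\mathbf e_i$ is the $i$th unit vector. Codimensions and orthogonal complements are taken in $\mathbb R^N$. "Almost all" refers to Lebesgue measure.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph without self-loops on $\mathcal V=\{1,\dots,N\}$. Each edge is directed or undirected. A directed edge from $j$ to $i$ has the single *head* $i$. Both ends of an undirected edge are heads. Subsystem $i$ obeys

$$
\dot x_i=Ax_i+Bv_i,\qquad
v_i=\delta_iu_i+\sum_{e:\ i\text{ is a head of }e}W_eC\,(x_{e\setminus i}-x_i). \tag{1}
$$

Here $e\setminus i$ is the other end of $e$. The matrices $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $C\in\mathbb R^{r\times n}$ are fixed, and $W_e\in\mathbb R^{p\times r}$ is the weight of $e$. An undirected edge therefore has the same weight in both directions. Vertex $i$ is a *leader* if $\delta_i=1$ and a *follower* if $\delta_i=0$. The set of followers is $\mathcal F$.

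For an edge $e$ with a head $i$ and other end $j$, put $h_e=\mathbf e_i-\mathbf e_j$. Put $f_e=h_e$ if $e$ is undirected, and $f_e=\mathbf e_i$ otherwise. With $\Delta=\mathrm{diag}\{\delta_i\}$ and $L=\sum_e(f_eh_e^{\top})\otimes W_e$, the lumped system has the matrices

$$
A_{\rm sys}=I_N\otimes A-(I_N\otimes B)L(I_N\otimes C),\qquad B_{\rm sys}=\Delta\otimes B. \tag{2}
$$

Its *uncontrollable part* $A_{\rm uc}$ is the map induced by $A_{\rm sys}$ on the quotient of $\mathbb C^{Nn}$ by the controllable subspace.

**Definition 1.** The network (1) is *structurally controllable* if $(A_{\rm sys},B_{\rm sys})$ is controllable for some choice of the weights.

The minors of the controllability matrix are polynomials in the weights. So a structurally controllable network is controllable for almost all weights.

**Problem 1.** Given $A,B,C,\Delta$ and $\mathcal G$, characterize structural controllability of (1). When it fails, describe $A_{\rm uc}$ for almost all weights.

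## III. Main Results

We state the criterion first and its quantitative form afterwards. The theorems and corollaries are proved in Section IV.

**Definition 2.** For $X\subseteq\mathcal V$, the *boundary* $\partial X$ is the set of vertices outside $X$ that are ends of edges with a head in $X$. The topology is *globally input-reachable* if every vertex can be reached from a leader by traversing edges toward their heads. Equivalently, $\partial X\ne\emptyset$ for every nonempty $X\subseteq\mathcal F$.

For $\lambda\in\sigma(A)$, define

$$
g_\lambda=n-\operatorname{rank}(\lambda I-A),\quad
d_\lambda=n-\operatorname{rank}\begin{bmatrix}\lambda I-A\\ C\end{bmatrix},\quad
\rho_\lambda=\operatorname{rank}\begin{bmatrix}\lambda I-A&B\\ C&0\end{bmatrix}-n .
$$

Thus $g_\lambda$ counts independent eigenvectors, and $d_\lambda$ counts independent unobservable ones. For a controllable subsystem, $\rho_\lambda$ is the number of output directions that it can produce at frequency $\lambda$.

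**Theorem 1.** The network (1) is structurally controllable if and only if

1) $(A,B)$ is controllable;

2) for every $\lambda\in\sigma(A)$ and every nonempty $X\subseteq\mathcal F$,

$$
g_\lambda+(|X|-1)\,d_\lambda\ \le\ \rho_\lambda\,|\partial X|. \tag{3}
$$

**Example 1.** Consider planar integrators that sense only one relative coordinate: $A=0_{2\times2}$, $B=I_2$, $C=[1,0]$. Then $(g_0,d_0,\rho_0)=(2,1,1)$, and (3) becomes $|\partial X|\ge|X|+1$. An undirected path on which leaders and followers alternate, with leaders at both ends, is structurally controllable. An undirected cycle on which they alternate is not, since $|\partial\mathcal F|=|\mathcal F|$. So observability is not necessary, and without it reachability is not sufficient. $\square$

The first corollary recovers Theorems 1–3 of [1]. The second shows how many leaders an unobservable mode requires.

**Corollary 1.** If $(A,B)$ is controllable and $(A,C)$ is observable, then (1) is structurally controllable if and only if the topology is globally input-reachable. If $p=1$ and $\mathcal F\neq\emptyset$, then observability is necessary for structural controllability.

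**Corollary 2.** Let $(A,B)$ be controllable.

1) A structurally controllable network has at least $\max_{\lambda\in\sigma(A)}\frac{g_\lambda+(N-1)d_\lambda}{\rho_\lambda+d_\lambda}$ leaders. On the complete graph, every leader set meeting this bound suffices.

2) A globally input-reachable network with one leader and $N\ge2$ is structurally controllable if and only if $g_\lambda+(N-2)d_\lambda\le\rho_\lambda$ for all $\lambda\in\sigma(A)$.

**Remark 1.** Given Condition 1), Condition 2) can be checked by maximum flows. Fix $\lambda$ and a follower $i_0$. Give each vertex a supply $\rho_\lambda$, which it may share among itself and the heads of its incident edges. Give $i_0$ the demand $\rho_\lambda+g_\lambda$, and every other follower the demand $\rho_\lambda+d_\lambda$. The suppliers of a set $X$ are $X\cup\partial X$. Hall's condition is therefore (3) when $i_0\in X$. When $i_0\notin X$ it follows from (3), because $d_\lambda\le g_\lambda$. So Condition 2) holds exactly when all these transportation problems, at most $n|\mathcal F|$ of them, are feasible.

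We now describe the uncontrollable part. Fix $\lambda$ and put $\pi=s-\lambda$. The *order* of a rational function is the least exponent in its Laurent expansion in $\pi$, and the order of $0$ is $+\infty$. For a rational matrix $M$ of full row rank, let $\ell(M)$ be the least order of its maximal minors. For integers $\alpha,\beta\ge0$, put

$$
\varphi_\lambda(\alpha,\beta)=\ell\begin{bmatrix}sI-A&\pi^{\alpha}B&0\\ \pi^{-\beta}C&0&I_r\end{bmatrix}. \tag{4}
$$

These integers depend only on the subsystem.

**Definition 3.** An *$m$-labeling* is a map $\tau:\mathcal V\to\{0,\dots,m\}$ that vanishes on the leaders. For $1\le a\le m$, put $X_a=\{i:\tau_i\ge a\}$. Let $\mathcal G_a$ be the graph on $\mathcal V$ formed by the edges with a head in $X_a$, with directions ignored. List the vertices by nonincreasing label, breaking ties by index. The *merging level* $\hat\tau_i$ is the largest $a$ for which a path of $\mathcal G_a$ joins $i$ to an earlier vertex. If there is no such $a$, then $\hat\tau_i=0$.

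This pairing of $\tau_i$ with $\hat\tau_i$ follows the elder rule of persistent homology [17]. It depends only on $\tau$ and the graph. Define

$$
\nu_m(\lambda)=\max_{\tau\text{ an }m\text{-labeling}}\ \sum_{i=1}^N\varphi_\lambda(\tau_i,\hat\tau_i). \tag{5}
$$

**Theorem 2.** Let $(A,B)$ be controllable. The following statements hold for almost all weights.

1) $\dim\ker(\lambda I-A_{\rm uc})^m=\nu_m(\lambda)$ for all $\lambda\in\sigma(A)$ and $m\ge1$.

2) If the topology is globally input-reachable, then $\sigma(A_{\rm uc})\subseteq\sigma(A)$. In that case (5) determines the Jordan form of $A_{\rm uc}$, and the controllable subspace has dimension $Nn-\sum_{\lambda\in\sigma(A)}\nu_{Nn}(\lambda)$.

**Example 2.** Let the subsystem be an unmeasured double integrator together with a measured first-order lag:

$$
A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&-1\end{bmatrix},\qquad B=[\mathbf e_2,\mathbf e_3],\qquad C=\mathbf e_3^{\top}.
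$$

Then $\varphi_0(\alpha,\beta)=\min(\alpha,2)+\min(0,\alpha-\beta)$. Take an undirected star with $N\geq2$ whose center is the only leader. At $\lambda=0$, the sum in (5) equals $\sum_i\min(\tau_i,2)-\max_i\tau_i$. Hence $\nu_1(0)=N-2$, and $\nu_m(0)=2(N-2)$ for $m\ge2$. Also $\nu_1(-1)=0$. Generically, $A_{\rm uc}$ thus consists of $N-2$ nilpotent blocks of size two, and the controllable subspace has dimension $N+4$. $\square$

**Remark 2.** Replace an undirected edge by two opposite directed edges with independent weights. This changes neither the boundaries $\partial X$ nor the components of the graphs $\mathcal G_a$. So forcing equal weights in the two directions never affects structural controllability. Under the hypotheses of Theorem 2, part 2), it does not affect the generic Jordan form of $A_{\rm uc}$ either.

## IV. Analysis

We prove Theorem 2 and then derive Theorem 1 from the case $m=1$.

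Write $W_e=\sum_{k=1}^q w_{ek}\,y_kz_k^{\top}$, with free real parameters $w_{ek}$ and fixed vectors $y_k\in\mathbb R^p$, $z_k\in\mathbb R^r$. We use only the following property of these vectors. It is a two-sided form of the complement property from phase retrieval [18].

**(CP)** For every $S\subseteq\{1,\dots,q\}$, the family $\{y_k\}_{k\in S}$ spans $\mathbb R^p$ or the family $\{z_k\}_{k\notin S}$ spans $\mathbb R^r$.

In particular, each of the two full families spans. The matrices $\mathbf e_i\mathbf e_j^{\top}$, which parameterize free weights, satisfy (CP). Indeed, if the left factors indexed by $S$ miss $\mathbf e_i$, then all pairs $(i,j)$ lie outside $S$.

By (2),

$$
sI-A_{\rm sys}=I_N\otimes(sI-A)+\sum_{e,k}w_{ek}\,b_{ek}c_{ek},\qquad
b_{ek}=f_e\otimes By_k,\quad c_{ek}=h_e^{\top}\otimes z_k^{\top}C. \tag{6}
$$

Until Theorem 2 is proved, $(A,B)$ is assumed controllable. Fix $\lambda\in\sigma(A)$ and $m\geq1$, and drop the subscript $\lambda$.

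Let $\mathcal O$ be the ring of complex rational functions without a pole at $\lambda$. If $M$ has entries in $\mathcal O$ and full row rank, the Smith form shows that $\ell(M)$ is the complex dimension of its cokernel over $\mathcal O$. The cokernel of $[sI-A_{\rm sys},B_{\rm sys}]$ over $\mathbb C[s]$ is the space on which $A_{\rm uc}$ acts, with $s$ acting as $A_{\rm uc}$. Therefore

$$
\dim\ker(\lambda I-A_{\rm uc})^m=\ell\,[\,sI-A_{\rm sys},\ B_{\rm sys},\ \pi^mI\,]. \tag{7}
$$

The next lemma is a form of Murota's duality for mixed polynomial matrices [13]. The Appendix derives it from the intersection theorem.

**Lemma 1.** Let $M_0$ be a rational matrix of full row rank. Let $G$ and $H$ be real matrices of compatible sizes, with $K$ columns and $K$ rows respectively. For $t\in\mathbb Z^K$, write $\pi^t=\mathrm{diag}\{\pi^{t_k}\}$. Then, for almost all $w\in\mathbb R^K$,

$$
\ell\big(M_0+G\,\mathrm{diag}\{w_k\}H\big)=\max_{t\in\mathbb Z^K}\ \ell\begin{bmatrix}M_0&G\pi^t&0\\ \pi^{-t}H&0&I_K\end{bmatrix}.
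$$

For rational matrices $G$ with $Nn$ rows and $H$ with $Nn$ columns, put

$$
\Psi(G,H)=\ell\begin{bmatrix}I_N\otimes(sI-A)&G&0\\ H&0&I\end{bmatrix}.
$$

If $R_0,R_1,R_2$ have entries in $\mathcal O$, then

$$
\Psi(GR_2,\ R_1H+R_0)\ \ge\ \Psi(G,H). \tag{8}
$$

To see this, first remove $R_0$ by column operations with the identity block. Next, $\Psi(G,H)$ is the least order of those minors of $\left[\begin{smallmatrix}I_N\otimes(sI-A)&G\\ H&0\end{smallmatrix}\right]$ that use all of the first $Nn$ rows. The Cauchy–Binet formula then gives (8). In particular, $\Psi$ depends only on the $\mathcal O$-module spanned by the columns of $G$ and on the one spanned by the rows of $H$ and $I_{Nn}$.

**Lemma 2.** The function $\varphi$ has the following properties.

a) $\varphi(\alpha+1,\beta)\ge\varphi(\alpha,\beta)$ and $\varphi(\alpha+1,\beta+1)\ge\varphi(\alpha,\beta)$.

b) $\varphi(\alpha+1,\beta)-\varphi(\alpha,\beta)$ is nondecreasing in $\beta$.

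c) If $\alpha,\beta\le m$, the columns of $\left[\begin{smallmatrix}\pi^mI_n\\0\end{smallmatrix}\right]$ are $\mathcal O$-combinations of the columns of the matrix in (4).

d) $\varphi(0,0)=0$, $\varphi(1,0)=g$, $\varphi(1,1)=d$ and $\varphi(0,1)=-\rho$.

*Proof:* a) Take a nonzero minor of $\left[\begin{smallmatrix}sI-A&B\\ C&0\end{smallmatrix}\right]$ that uses the first $n$ rows, $k$ rows of $C$ and $j$ columns of $B$. It has $n+k$ columns, so $j\ge k\ge0$. The scaling in (4) adds $j\alpha-k\beta$ to its order, and $\varphi(\alpha,\beta)$ is the least of the resulting orders. Both inequalities follow.

b) Let $\Lambda_{\alpha,\beta}\subseteq\mathcal O^{n+r}$ be the column module of

$$
\begin{bmatrix}sI-A&\pi^\alpha B&0\\ C&0&\pi^\beta I_r\end{bmatrix}. \tag{9}
$$

Then $\varphi(\alpha,\beta)+r\beta=\dim(\mathcal O^{n+r}/\Lambda_{\alpha,\beta})$. So the difference in b) equals $\dim(\Lambda_{\alpha,\beta}/\Lambda_{\alpha+1,\beta})$. Since $\Lambda_{\alpha,\beta}=\Lambda_{\alpha,\beta+1}+\Lambda_{\alpha+1,\beta}$, the natural map

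$$
\Lambda_{\alpha,\beta+1}/\Lambda_{\alpha+1,\beta+1}\ \longrightarrow\ \Lambda_{\alpha,\beta}/\Lambda_{\alpha+1,\beta}
$$

is onto. This proves b).

c) By controllability, there are matrices $R_1,R_2$ over $\mathcal O$ with $(sI-A)R_1+BR_2=I$. Multiply the three block columns in (4) on the right by $\pi^mR_1$, $\pi^{m-\alpha}R_2$ and $-\pi^{m-\beta}CR_1$, and add them.

d) For $\alpha,\beta\le1$, part c) with $m=1$ gives $\Lambda_{\alpha,\beta}\supseteq\pi\mathcal O^{n+r}$. Hence $\varphi(\alpha,\beta)+r\beta$ equals $n+r$ minus the rank of (9) at $s=\lambda$. This yields the four values. $\square$

For $a,b\ge1$, define

$$
\begin{aligned}
\gamma_a&=\varphi(a,0)-\varphi(a-1,0),\qquad \eta_b=\varphi(0,b)-\varphi(0,b-1),\\
\omega_{ab}&=\varphi(a,b)-\varphi(a-1,b)-\varphi(a,b-1)+\varphi(a-1,b-1).
\end{aligned}
$$

Lemma 2 gives $\omega_{ab}\ge0$ and

$$
\varphi(\alpha,\beta)=\sum_{a\le\alpha}\gamma_a+\sum_{b\le\beta}\eta_b+\sum_{a\le\alpha,\ b\le\beta}\omega_{ab}. \tag{10}
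$$

A *flag* $P$ is a chain $P_1\subseteq\dots\subseteq P_m$ of subspaces of $\mathbb R^N$. Given flags $P$ and $Q$, form two matrices:

- $G_P$ has the block columns $\pi^mI_{Nn}$ and $\pi^{a-1}x\otimes B$, for $1\le a\le m$ and $x$ in a basis of $P_a$;
- $H_Q$ has the block rows $\pi^{-b}x^{\top}\otimes C$, for $1\le b\le m$ and $x$ in a basis of $Q_b^\perp$.

Put $J(P,Q)=\Psi(G_P,H_Q)$. By (8), $J$ does not decrease when the spaces $P_a$ shrink or the spaces $Q_b$ grow.

**Lemma 3.** With $a$ and $b$ ranging over $1,\dots,m$,

$$
J(P,Q)=\sum_a\gamma_a\operatorname{codim}P_a+\sum_b\eta_b\operatorname{codim}Q_b+\sum_{a,b}\omega_{ab}\operatorname{codim}(P_a+Q_b). \tag{11}
$$

*Proof:* Any two flags have a common adapted basis. That is, there is a basis $\xi_1,\dots,\xi_N$ such that every $P_a$ and every $Q_b$ is spanned by a subset of it. Let $\xi_j^*$ be the dual basis of row vectors. Put $\alpha_j=|\{a:\xi_j\notin P_a\}|$ and $\beta_j=|\{b:\xi_j\notin Q_b\}|$.

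Without changing the two modules that determine $\Psi$, replace $G_P$ by the block columns $\pi^mI$ and $\pi^{\alpha_j}\xi_j\otimes B$, and replace $H_Q$ by the block rows $\pi^{-\beta_j}\xi_j^*\otimes C$. The coordinate change $[\xi_1,\dots,\xi_N]\otimes I_n$ commutes with $I_N\otimes(sI-A)$. It splits the matrix defining $\Psi$ into $N$ diagonal blocks. By Lemma 2c),

$$
J(P,Q)=\sum_j\varphi(\alpha_j,\beta_j).
$$

The number of $j$ with $\alpha_j\ge a$ is $\operatorname{codim}P_a$, and the number with $\beta_j\ge b$ is $\operatorname{codim}Q_b$. The number with both properties is $\operatorname{codim}(P_a+Q_b)$. Now apply (10). $\square$

An edge labeling $t:\mathcal E\to\{0,\dots,m\}$ defines the flags

$$
P_a(t)=\operatorname{span}\big(\{\mathbf e_i:\delta_i=1\}\cup\{f_e:t_e<a\}\big),\qquad
Q_a(t)=\{h_e:t_e\ge a\}^\perp .
$$

The following proposition is an analogue, with multiplicities, of the Anderson–Clements test for fixed modes [16].

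**Proposition 1.** For almost all weights,

$$
\dim\ker(\lambda I-A_{\rm uc})^m=\max_{t:\mathcal E\to\{0,\dots,m\}}J(P(t),Q(t)).
$$

*Proof:* By (6), (7) and Lemma 1, the left side is generically the maximum, over integers $t_{ek}$, of

$$
\Psi\Big(\big[\Delta\otimes B,\ \pi^mI,\ (\pi^{t_{ek}}b_{ek})_{e,k}\big],\ (\pi^{-t_{ek}}c_{ek})_{e,k}\Big). \tag{12}
$$

For each $e$, let $t_e$ be the least integer such that $\{y_k:t_{ek}\le t_e\}$ spans $\mathbb R^p$. By (CP), $\{z_k:t_{ek}\ge t_e\}$ spans $\mathbb R^r$. Hence the columns of $\pi^{t_e}f_e\otimes B$ are $\mathcal O$-combinations of the columns $\pi^{t_{ek}}b_{ek}$. Likewise, the rows of $\pi^{-t_e}h_e^{\top}\otimes C$ are $\mathcal O$-combinations of the rows $\pi^{-t_{ek}}c_{ek}$. By (8), replacing every $t_{ek}$ by $t_e$ does not decrease (12).

If $t_e<0$, raise it to $0$. The new columns are $\mathcal O$-multiples of the old ones, and the new rows have entries in $\mathcal O$. If $t_e>m$, lower it to $m$. The new columns lie in $\pi^m\mathcal O^{Nn}$, and the new rows are $\mathcal O$-multiples of the old ones. By (8), neither change decreases (12).

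Finally, when $t_{ek}=t_e\in\{0,\dots,m\}$ for all $e$ and $k$, the two modules in (12) are those of $G_{P(t)}$ and $H_{Q(t)}$. $\square$

**Proposition 2.** $\displaystyle\max_{t:\mathcal E\to\{0,\dots,m\}}J(P(t),Q(t))=\nu_m(\lambda)$.

*Proof:* For an $m$-labeling $\tau$, put $P^\tau_a=\operatorname{span}\{\mathbf e_i:i\notin X_a\}$. Let $Q_a^\tau$ be the space of vectors that are constant on each component of $\mathcal G_a$. Both $P^\tau$ and $Q^\tau$ are flags.

*Step 1: the value of $J(P^\tau,Q^\tau)$.* We have $\hat\tau_i<b$ exactly when $i$ is the first vertex of its component of $\mathcal G_b$. Since $X_a$ is an initial segment of the vertex list, a component meets $X_a$ exactly when its first vertex lies in $X_a$. Let $c_{ab}$ be the number of components of $\mathcal G_b$ that meet $X_a$. Then

$$
\operatorname{codim}(P^\tau_a+Q^\tau_b)=|X_a|-c_{ab}=|\{i:\tau_i\ge a,\ \hat\tau_i\ge b\}|.
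$$

Also $\operatorname{codim}P_a^\tau=|\{i:\tau_i\ge a\}|$ and $\operatorname{codim}Q^\tau_b=|\{i:\hat\tau_i\ge b\}|$. By (10) and (11),

$$
J(P^\tau,Q^\tau)=\sum_i\varphi(\tau_i,\hat\tau_i).
$$

*Step 2: from vertex labels to edge labels.* Given $\tau$, let $t_e$ be the largest label of a head of $e$. Then $Q_a(t)=Q_a^\tau$ and $P_a(t)\subseteq P^\tau_a$. So $J(P(t),Q(t))\ge J(P^\tau,Q^\tau)$, which proves "$\ge$".

*Step 3: from edge labels to vertex labels.* Given $t$, write $P_a=P_a(t)$ and put $X_a=\{i:\mathbf e_i\notin P_a\}$. These sets decrease with $a$ and contain no leader. They are therefore the level sets of an $m$-labeling $\tau$. We will show that $J(P(t),Q(t))\le J(P^\tau,Q^\tau)$. Define

$$
U_a=\operatorname{span}\{h_e:\ t_e<a,\ e\text{ has a head in }X_a\}.
$$

Every edge in this definition has $f_e\in P_a$. It must be undirected, with both ends in $X_a$, since otherwise $P_a$ would contain the unit vector of a head in $X_a$. All other generators of $P_a$ lie in $P_a^\tau$. Thus

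$$
P_a=P_a^\tau\oplus U_a,\qquad P_a^\tau\subseteq U_a^\perp. \tag{13}
$$

The generators of $U_a$ come from edges of $\mathcal G_a$, so $Q_a^\tau\subseteq U_a^\perp$. Every edge of $\mathcal G_a$ satisfies $t_e\ge a$ or $h_e\in U_a$, so $Q_a(t)\cap U_a^\perp\subseteq Q_a^\tau$. Put $Q_a=Q_a(t)+Q_a^\tau$. Then $Q$ is a flag, $J(P,Q)\ge J(P(t),Q(t))$, and the modular law gives

$$
Q_a\cap U_a^\perp=Q_a^\tau. \tag{14}
$$

*Step 4: exchanging the flags.* For $a=1,\dots,m$ in turn, replace the pair $(P_a,Q_a)$ by $(P_a^\tau,Q_a^\tau)$. Both chains remain flags, because $P^\tau_a\subseteq P_a$ and $Q_a^\tau\subseteq Q_a$. It remains to show that no replacement decreases (11).

Consider replacement $a$. Put $\mu=\dim U_a$ and $\mu'=\dim Q_a-\dim Q_a^\tau$. By (14), $\mu'$ is the dimension of the image of $Q_a$ in $\mathbb R^N/U_a^\perp$. Hence $0\le\mu'\le\mu$. All the spaces $P^\tau_b$ and $Q^\tau_b$ with $b\le a$ lie in $U_a^\perp$. The codimensions in (11) therefore change as follows.

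- The coefficient of $\gamma_a$ rises by $\mu$, and that of $\eta_a$ rises by $\mu'$.
- For $b\le a$, the coefficient of $\omega_{ab}$ rises by at least $\mu$. Indeed, the new sum $P^\tau_a+Q_b^\tau$ lies in $U_a^\perp$, while the old sum contains both it and $U_a$, by (13).
- For $b<a$, the coefficient of $\omega_{ba}$ rises by $\mu'$. Indeed, $P_b^\tau+Q_a$ meets $U_a^\perp$ in $P_b^\tau+Q_a^\tau$, and its image in $\mathbb R^N/U_a^\perp$ is that of $Q_a$.
- The coefficients of the other $\omega$'s do not decrease, and those of the other $\gamma$'s and $\eta$'s are unchanged.

All the $\omega$'s are nonnegative, so the change in $J$ is at least

$$
\begin{aligned}
&\mu\Big(\gamma_a+\sum_{b\le a}\omega_{ab}\Big)+\mu'\Big(\eta_a+\sum_{b<a}\omega_{ba}\Big)\\
&\quad=\mu\big[\varphi(a,a)-\varphi(a-1,a)\big]+\mu'\big[\varphi(a-1,a)-\varphi(a-1,a-1)\big]\\
&\quad\ge\mu'\big[\varphi(a,a)-\varphi(a-1,a-1)\big]\ \ge\ 0 .
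\end{aligned}
$$

The last line uses $\mu\ge\mu'$ and both inequalities of Lemma 2a). This proves "$\le$". $\square$

It remains to exclude uncontrollable modes that vary with the weights. The next proposition is a version of the Corfmat–Morse reachability argument [12], also used in [1], [2]. We include a direct proof.

**Proposition 3.** If the topology is globally input-reachable, then $\sigma(A_{\rm uc})\subseteq\sigma(A)$ for almost all weights.

*Proof:* The case $C=0$ is trivial, so let $C\neq0$. Discard the indices $k$ with $z_k^{\top}C=0$, since they do not affect (6). The discarded $z_k$ do not span $\mathbb R^r$, so by (CP) the remaining $y_k$ span $\mathbb R^p$. Put $T(s)=C(sI-A)^{-1}B$. By controllability, $z_k^{\top}T\ne0$ for every remaining $k$.

Regard $R=(sI-A_{\rm sys})^{-1}$ as a rational function of $(s,w)$. It satisfies $\partial R/\partial w_{ek}=-Rb_{ek}c_{ek}R$. We claim that

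$$
c_{ek}RB_{\rm sys}\ne0\quad\text{for all }e\text{ and }k. \tag{15}
$$

Let $j$ be an end of $e$ at least distance from the leaders, and argue by induction on this distance. If $j$ is a leader, the value of (15) at $w=0$ is $(h_e^{\top}\Delta)\otimes z_k^{\top}T\neq0$.

Otherwise, let $e'$ be the last edge of a shortest path from the leaders to $j$. Its other end is nearer than $j$, so that end is not an end of $e$. Hence $h_e^{\top}f_{e'}=\pm1$. Choose $k'$ with $z_k^{\top}Ty_{k'}\ne0$. Then

$$
\frac{\partial}{\partial w_{e'k'}}\big(c_{ek}RB_{\rm sys}\big)=-\big(c_{ek}Rb_{e'k'}\big)\big(c_{e'k'}RB_{\rm sys}\big).
$$

The first factor equals $\pm z_k^{\top}Ty_{k'}$ at $w=0$, and the second is nonzero by induction. This proves (15).

Let $\Gamma\in\mathbb R[s,w]$ be the greatest common divisor of the maximal minors of $[sI-A_{\rm sys},B_{\rm sys}]$. Suppose that $\Gamma$ involves some $w_{ek}$, so that $b_{ek}\neq0$. By (6), every minor has degree at most one in $w_{ek}$. Its quotient by $\Gamma$ is therefore free of $w_{ek}$. By Cramer's rule, $RB_{\rm sys}$ is then independent of $w_{ek}$. Thus $(Rb_{ek})(c_{ek}RB_{\rm sys})=0$, which contradicts (15).

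Hence $\Gamma$ depends only on $s$. Setting $w=0$ shows that it divides $\det(sI-A)^N$. By Gauss's lemma and Bézout's identity in $\mathbb R(w)[s]$, some $\mathbb R[s,w]$-combination of the minors equals $\chi(w)\Gamma(s)$, where $\chi$ is a nonzero polynomial. Whenever $\chi(w)\ne0$, every uncontrollable eigenvalue is a root of $\Gamma$. $\square$

***Proof of Theorem 2:*** Part 1) follows from Propositions 1 and 2, and part 2) from Proposition 3. $\square$

***Proof of Theorem 1:*** If $\xi\neq0$ and $\xi^{\top}[\lambda I-A,B]=0$, then $(\mathbf e_1\otimes\xi)^{\top}$ annihilates $[\lambda I-A_{\rm sys},B_{\rm sys}]$ for all weights. So Condition 1) is necessary, and we assume it from now on.

A $1$-labeling is the indicator function of a set $X\subseteq\mathcal F$. Let $Y_1,\dots,Y_c$ be the nonempty intersections of $X$ with the components of $\mathcal G_1$. The component containing $Y_j$ has the vertex set $Y_j\cup\partial Y_j$, and the sets $\partial Y_j$ partition $\partial X$. The pair $(\tau_i,\hat\tau_i)$ equals $(1,0)$ at the first vertex of each $Y_j$, and $(1,1)$ at the other vertices of $X$. It equals $(0,1)$ on $\partial X$, and $(0,0)$ elsewhere. By Lemma 2d), the sum in (5) is

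$$
\sum_{j=1}^c\big[g_\lambda+(|Y_j|-1)d_\lambda-\rho_\lambda|\partial Y_j|\big]
=c\,g_\lambda+(|X|-c)\,d_\lambda-\rho_\lambda|\partial X|. \tag{16}
$$

Suppose the network is structurally controllable. Part 1) of Theorem 2 gives $\nu_1(\lambda)=0$, so (16) is nonpositive. For nonempty $X$ we have $c\ge1$. Since $g_\lambda\ge d_\lambda$, inequality (3) follows.

Conversely, assume Condition 2). Since $g_\lambda\ge1$, every nonempty $X\subseteq\mathcal F$ has $\partial X\neq\emptyset$. So the topology is globally input-reachable. Every term on the left of (16) is nonpositive, so $\nu_1(\lambda)=0$ for all $\lambda\in\sigma(A)$. By Theorem 2, $A_{\rm uc}$ has no eigenvalue for almost all weights. The network is thus structurally controllable. $\square$

***Proof of Corollaries 1 and 2:*** Let $(A,B)$ be controllable. Then

$$
\rho_\lambda\ge0,\qquad g_\lambda\le\rho_\lambda+d_\lambda\le p. \tag{17}
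$$

The first inequality holds because $[\lambda I-A,B]$ has rank $n$. The second follows from Lemma 2b) and d). The third holds because the matrix defining $\rho_\lambda$ has $n+p$ columns and a kernel of dimension at least $d_\lambda$.

If $d_\lambda=0$, then (17) reduces (3) to $\partial X\ne\emptyset$. If $p=1$ and $d_\lambda\ge1$, then $\rho_\lambda=0$ and (3) fails. This proves Corollary 1.

Suppose there are $l<N$ leaders. Taking $X=\mathcal F$ in (3) gives $g_\lambda+(N-l-1)d_\lambda\le\rho_\lambda l$, which is the bound in Corollary 2. For $l=N$, the bound follows from (17) and Condition 2) is vacuous. On the complete graph, and on a globally input-reachable graph with one leader, $X=\mathcal F$ both maximizes $|X|$ and minimizes $|\partial X|$, with $|\partial\mathcal F|=l$. So this one inequality implies all the others. $\square$

## V. Extension with Constrained Weights

Physical weights are often symmetric and positive definite, and designed weights should have few parameters. We therefore restrict all $W_e$ to a linear space $\mathcal W\subseteq\mathbb R^{p\times r}$. Structural controllability and "almost all" now refer to weights in $\mathcal W$.

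**Definition 4.** The space $\mathcal W$ is *rich* if it contains matrices $y_kz_k^{\top}$, $k=1,\dots,q$, whose factors satisfy (CP).

**Theorem 3.**

1) Theorems 1 and 2 hold for weights in any rich space.

2) The $p\times r$ Hankel matrices form a rich space of dimension $p+r-1$. If $p=r$, the symmetric matrices form a rich space, and Theorems 1 and 2 hold for symmetric positive definite weights.

3) If $\dim\mathcal W<p+r-1$, there is a controllable and observable triple $(A,B,C)$ such that no network with a follower is controllable for any weights in $\mathcal W$. In particular, Theorem 1 fails for $\mathcal W$.

*Proof:* 1) Let $\mathcal W_0\subseteq\mathcal W$ be the span of the $y_kz_k^{\top}$. Section IV proves Theorem 2 for both $\mathcal W_0$ and $\mathbb R^{p\times r}$. Let $\mathcal C$ be the controllability matrix of the network. Then

$$
\dim\ker(\lambda I-A_{\rm uc})^m=Nn-\operatorname{rank}\big[(\lambda I-A_{\rm sys})^m,\ \mathcal C\big].
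$$

The generic rank over a linear space of weights is the maximum rank over that space. Its value for $\mathcal W$ therefore lies between its values for $\mathcal W_0$ and $\mathbb R^{p\times r}$, which are equal. This gives part 1) of Theorem 2.

Under global input-reachability, the same argument applies to $\operatorname{rank}\mathcal C$. The eigenvalues in $\sigma(A)$ then account for the whole dimension of $A_{\rm uc}$, which gives part 2). Theorem 1 follows as before.

2) For $k=1,\dots,p+r-1$, take $y_k=(1,k,\dots,k^{p-1})^{\top}$ and $z_k=(1,k,\dots,k^{r-1})^{\top}$. Each $y_kz_k^{\top}$ is a Hankel matrix, and is symmetric if $p=r$. Any index set has at least $p$ elements or omits at least $r$. So (CP) follows from the Vandermonde determinant. Finally, the positive definite matrices form a nonempty open subset of the symmetric ones.

3) We use the classical dimension count for transitive matrix spaces [19]. The complex $p\times r$ matrices of rank one form a projective variety of dimension $p+r-2$. Any $p+r-2$ hyperplanes therefore have a common point on it. Hence there are nonzero $y\in\mathbb C^p$ and $z\in\mathbb C^r$ with $y^{\top}Wz=0$ for all $W\in\mathcal W$.

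Put $\lambda=\sqrt{-1}$. By Hermite interpolation at $\pm\lambda$, there is a real polynomial matrix $Z(s)$ of degree at most three such that

$$
T(s):=\frac{Z(s)}{(s^2+1)(s+1)^2}=\frac{zy^{\top}}{s-\lambda}+O(s-\lambda)\quad\text{as }s\to\lambda .
$$

Let $(A,B,C)$ be a real minimal realization of $T$. The pole at $\lambda$ is simple with a residue of rank one, so $\lambda$ is a simple eigenvalue of $A$. The residue of $(sI-A)^{-1}$ at $\lambda$ is $x\xi^{\top}$, where $x$ and $\xi^{\top}$ are right and left eigenvectors. We may scale them so that $Cx=z$ and $\xi^{\top}B=y^{\top}$.

Fix any weights in $\mathcal W$ and a follower $i$. Every $p\times r$ block $L_{ij}$ of $L$ lies in $\mathcal W$, so $y^{\top}L_{ij}Cx=0$. Hence the limits

$$
\zeta_j^{\top}=\lim_{s\to\lambda}y^{\top}L_{ij}C(sI-A)^{-1}
$$

exist. They satisfy $\zeta_j^{\top}(\lambda I-A)=y^{\top}L_{ij}C$ and $\zeta_j^{\top}B=\lim_{s\to\lambda}y^{\top}L_{ij}T(s)=0$.

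Put $\vartheta=\mathbf e_i\otimes\xi-\sum_j\mathbf e_j\otimes\zeta_j$. Then $\vartheta^{\top}(I_N\otimes B)=\mathbf e_i^{\top}\otimes y^{\top}$. So $\vartheta\ne0$, and $\vartheta^{\top}B_{\rm sys}=0$ because $i$ is a follower. By (2), block $j$ of $\vartheta^{\top}(\lambda I-A_{\rm sys})$ equals $-\zeta_j^{\top}(\lambda I-A)+y^{\top}L_{ij}C=0$. The network is therefore uncontrollable. $\square$

## VI. Conclusions

For identical subsystems with free matrix weights, structural controllability of a diffusive network is equivalent to controllability of the subsystem together with the expansion inequalities (3). When the subsystem is also observable, these inequalities reduce to the reachability condition of [1]. For controllable subsystems on globally input-reachable graphs, formula (5) gives the whole generic Jordan form of the uncontrollable part. The same answers hold for Hankel weights and, in the square case, for positive definite weights. Heterogeneous subsystems and weight spaces that are not rich remain outside this characterization.

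## Appendix

We use two published results. Let $\psi$ denote a function on the subsets of a fixed size of a finite set, with values in $\mathbb Z\cup\{+\infty\}$.

*(A1)* [15], [13, Ch. 5]. Let $\psi(S)$ be the order of the maximal minor on the column set $S$ of a rational matrix of full row rank. Then $\psi$ is M-convex, that is, $-\psi$ is a valuated matroid. The function equal to $0$ on the bases of a matroid and to $+\infty$ elsewhere is also M-convex.

*(A2)* [14, Theorem 8.17]. Let $\psi_1,\psi_2$ be integer-valued M-convex functions, and let $S^*$ minimize $\psi_1+\psi_2$ with a finite value. Then there is an integer vector $\theta$ such that $S^*$ minimizes both $\psi_1(S)+\theta(S)$ and $\psi_2(S)-\theta(S)$, where $\theta(S)=\sum_{j\in S}\theta_j$.

***Proof of Lemma 1:*** Let $M_0$ have $n_0$ rows, and let $T_t$ be the matrix on the right side of the lemma. Split its columns into the set $D_0$ of columns of the first block and the pairs $D_1,\dots,D_K$. Here $D_k$ consists of the $k$th columns of the second and third blocks.

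For a set $S$ of $n_0+K$ columns, let $\psi_t(S)$ be the order of $\det T_t[S]$. Since $T_t=\mathrm{diag}\{I,\pi^{-t}\}\,T_0\,\mathrm{diag}\{I,\pi^t,\pi^t\}$,

$$
\psi_t(S)=\psi_0(S)+\sum_{k=1}^Kt_k\big(|S\cap D_k|-1\big). \tag{18}
$$

Call $S$ *balanced* if $|S\cap D_k|=1$ for all $k\ge1$. The balanced sets are the bases of a partition matroid. Let $S^*$ minimize $\psi_0$ among them. The minimum is finite because $M_0$ has full row rank.

For $S_0\subseteq D_0$ with $|S_0|=n_0$, the Schur complement formula gives

$$
\det\big(M_0+G\,\mathrm{diag}\{w_k\}H\big)[S_0]=\det\begin{bmatrix}M_0[S_0]&-G\,\mathrm{diag}\{w_k\}\\ H[S_0]&I_K\end{bmatrix}.
$$

Expand the right side by linearity in its last $K$ columns. The result is a sum over the balanced sets $S$ with $S\cap D_0=S_0$. Each term is $\pm\det T_0[S]$ times a monomial in $w$, and distinct sets give distinct monomials. So the left side of the lemma equals $\psi_0(S^*)$ for almost all $w$.

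By (18), $\ell(T_t)\le\psi_t(S^*)=\psi_0(S^*)$ for every $t$. It remains to find $t$ with equality.

By (A1) and (A2), there is an integer vector $\theta$ such that $S^*$ minimizes $\psi_0+\theta$ among all sets and maximizes $\theta$ among the balanced sets. Exchanging two elements of one part preserves balance. Hence, for each $k\ge0$, there is an integer $t_k$ with $\theta\ge t_k$ on $D_k\cap S^*$ and $\theta\le t_k$ on $D_k\setminus S^*$. All the sets have the same size, so we may subtract a constant from $\theta$ and assume $t_0=0$.

Let $\theta'$ equal $t_k$ on $D_k$. Then $\theta'-\theta$ is nonpositive on $S^*$ and nonnegative elsewhere. So $S^*$ also minimizes $\psi_0+\theta'$. By (18), this function differs by a constant from $\psi_t$, where $t=(t_1,\dots,t_K)$. Therefore $\ell(T_t)=\psi_t(S^*)=\psi_0(S^*)$. $\square$
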